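# Easy Priors with Hard Posteriors in Planar Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary image is drawn from a Markov random field on the square lattice, and its pixels are flipped independently with a fixed probability. We construct spatially inhomogeneous priors, with bounded interactions of finite range, which can be simulated perfectly in linear time. Yet even approximate simulation of the posterior, for data drawn from the model, is as hard as decoding random linear codes. This holds for every flip probability in $(0,1/2)$, with range and bound depending on that probability. For flip probabilities near $1/2$ the prior can be a nearest-neighbour Ising model, with couplings allowed both signs. For flip probabilities near $0$, in contrast, every nearest-neighbour prior admits approximate posterior simulation in polynomial time for such data. Without any complexity assumption, the construction also gives a stretched exponential lower bound for coupling from the past with local updates, and a finitely dependent prior whose posterior has long-range order.

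*Keywords:* Auto-models; Bayesian image analysis; Conditional mixing; Coupling from the past (CFTP); Ising model; Perfect simulation; Random linear codes.

## 1 Introduction

Coupling from the past [18] produces exact draws from many lattice models. Mira, Møller and Roberts [17] developed perfect slice samplers for random fields whose couplings may vary in space and, for their single-component sampler, in sign. They observed that perfect simulation had done better in statistical physics than in Bayesian statistics, and proposed image restoration [15] as a promising Bayesian application.

That application looks as favourable as one could wish. Pixelwise noise adds only an external field to the prior, and every pixel is observed. Suppose also that the model is correctly specified and that the prior is easy to simulate. Must the posterior then be easy to simulate for typical data?

We show that it need not be, unless random linear codes can be decoded efficiently. Our priors are inhomogeneous, have bounded interactions of finite range, and feel no boundary condition beyond a fixed distance. For each flip probability in $(0,1/2)$ we prove the following.

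- A posterior sampler for such priors on $n$ pixels decodes random linear codes of length $\sqrt n/(\log n)^{O(1)}$ (Theorem 1). If decoding takes exponential time, then the cost $\exp(O(\sqrt n))$ of the transfer matrix method is optimal up to logarithmic factors in the exponent.
- Unconditionally, for some such priors every posterior chain with local updates needs $\exp(n^a)$ steps, for some $a>0$ (Theorem 2).
- Unconditionally, one such prior on $\mathbf Z^2$ has a posterior that depends on the image arbitrarily far away (Theorem 3).

For sufficiently heavy noise all three statements hold with nearest-neighbour Ising priors. Some restriction on the noise is needed here, since light noise makes every nearest-neighbour prior tractable (Theorem 4).

Worst-case hardness of planar spin glasses in a field is classical [4], but there the field is chosen by an adversary. Hardness for typical data is proved in [16] for non-local priors and linear measurements that hide coordinates. The closest computational result is that of Applebaum, Ishai and Kushilevitz [3], who obtain spatially local one-way functions from random linear codes. There the outputs are seen exactly and the inputs are not seen at all. In a restoration problem, every constraint fails with positive probability and every variable is partly revealed. We have to withstand both effects in the plane.

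Rebeschini and van Handel [20] show that conditioning can destroy mixing when the observations have a symmetry, and that mixing is inherited under monotonicity. They suggest that breaking the symmetry, as pixelwise observations do, should restore inheritance. Theorem 3 shows that it need not for inhomogeneous fields. Long-range dependence created by measuring a noisy short-range state is also known in quantum information [19, 23]. For positive results on ferromagnets in random fields see [8, 11], and for estimation with small average error on amenable graphs see [12].

The ingredients of our construction have well-known origins. We use Shamir's secret sharing [21] and the bivariate polynomial check of [5]. We iterate a fixed gadget, as in reliable computation [1, 10, 14] and private circuits [2], and we treat noise as occasional leakage, as in [9].

Section 2 sets out the problem. Section 3 builds planar systems of linear equations that tolerate errors and leaks, and Section 4 turns them into priors. The reduction is in Section 5. Section 6 gives the unconditional results and the light-noise algorithm, and Section 7 discusses what remains open.

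## 2 Image Restoration

Let $V\subset\mathbf Z^2$ be a rectangle of $n$ pixels, with distances measured in the maximum norm. For $x\in\{0,1\}^V$ put $\sigma_j=(-1)^{x_j}$, and consider priors

$$\mu(x)\propto\exp\Big(\sum_{A\subset V}J_A\prod_{j\in A}\sigma_j\Big).$$

We call $\mu$ an *Ising prior* if $J_A=0$ unless $A$ is a single pixel or a nearest-neighbour pair. These are the binary auto-models of [17, Example 4] on the square lattice.

A prior is *$R$-simple* if it has the following three properties.

1. All $|J_A|\le R$, and $J_A=0$ when $A$ has diameter greater than $R$.
2. For every $\Lambda\subset V$, the pixels at distance greater than $R$ from $V\setminus\Lambda$ are jointly independent of the pixels in $V\setminus\Lambda$.
3. One can attach independent random variables to the pixels so that a draw $X\sim\mu$ has each $X_j$ determined by the variables within distance $R$ of $j$.

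The local rules in 3 will be explicit, so perfect simulation of our priors costs $O(n)$.

Given $X\sim\mu$, the data $Y_j$ are independent with $P(Y_j=X_j\mid X)=c$, where $1/2<c<1$. Write $\pi_y$ for the posterior and $\theta=2c-1$. Equivalently, $Y_j$ is a copy of $X_j$ with probability $\theta$ and a fresh fair bit otherwise.

A *posterior sampler* receives a full description of the prior and the data $y$, and returns an image with some law $q_y$. Its *error* is $E\|q_Y-\pi_Y\|_{TV}$, where $Y$ is drawn from the model. Suppose that a perfect sampler halts by time $t$ with probability at least $\eta$, over the data and its own randomness. Stopping it at time $t$ gives a sampler with error at most $1-\eta$. Lower bounds for approximate samplers therefore cover perfect ones.

The *decoding problem of size $r$* is as follows. Let $H_0$ be a uniform $r\times 2r$ binary matrix, and let $e_0\in\mathbf F_2^{2r}$ have independent Bernoulli$(1/100)$ entries. Given $H_0$ and $H_0e_0$, find $e_0$. This is a form of learning parity with noise, whose intractability is a standard cryptographic assumption [3, 7].

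For fixed $c$ our constructions involve finitely many real constants. We treat these as exact, since rounding them to polynomially many digits has a negligible effect.

## 3 Linear Networks

Let $\mathbf F$ be the field with 32 elements. A *network* is a rectangular array of *cells*, in which adjacent cells share an *inner edge*. A cell in the top row may also have a dangling edge on its upper side, called a *terminal*. Each cell $v$, with edge set $E(v)$, carries a linear subspace $C_v\subset\mathbf F^{E(v)}$.

A *labelling* $w$ assigns an element of $\mathbf F$ to every edge. Write $w_v$ for its restriction to $E(v)$. It *satisfies* $v$ if $w_v\in C_v$, and *vanishes at* $v$ if $w_v=0$. A *solution* satisfies every cell.

**Example 1.** Let $H$ be an $r\times m$ binary matrix. Take an $r\times m$ array with a terminal above every column. At cell $(i,j)$ require that the vertical edges have a common label, and that the right label equals the left label plus $H_{ij}$ times this common label. Missing horizontal edges count as zero. The solutions of this network $N(H)$ correspond, through their terminal labels, to the vectors $u\in\mathbf F^m$ with $Hu=0$.

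### 3.1 An explicit refinement

We refine a network $N$ to a network $N'$ by replacing each cell with a $K\times K$ *block*, where $K$ is an absolute constant. We first describe the equations of a block and then their layout.

Each cell $v$ has 31 *parties* $(v,i)$, indexed by the non-zero $i\in\mathbf F$. An inner edge $e=vv'$ is replaced by $31^2$ variables $m_e(i,j)$. Party $(v,i)$ sees the row $m_e(i,\cdot)$, and party $(v',j)$ sees the column $m_e(\cdot,j)$. Party $(v,i)$ imposes two conditions.

- For each inner edge $e$ of $v$, the 31 values that it sees are those of a polynomial of degree at most 15. Let $a_{e,i}$ be the value of this polynomial at $0$.
- The vector $(a_{e,i})_{e\in E(v)}$ belongs to $C_v$.

If $e$ is a terminal, then $a_{e,i}$ is an additional variable of the party. The block then also has a *clerk*. The clerk requires that $i\mapsto a_{e,i}$ be a polynomial of degree at most 15 whose value at $0$ is the label of the new terminal.

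All these conditions are homogeneous linear equations. To lay them out, give each variable a wire of cells carrying a constant label. Give each equation a wire carrying a running sum, which must start and end at zero. Route each equation wire across the wires of its variables, adding the appropriate multiple at one crossing with each. At all other crossings the labels pass unchanged. Unused edges are required to be zero.

The wires of $m_e(i,j)$ in two adjacent blocks join at one edge on their common side, in a standard position. The new terminal sits above the top left cell of the block. That cell contains only the terminal wire, which turns right there.

Within a block each wire has an owner. The clerk owns its equations and the terminal wire, and each party owns its variables and its equations. There are finitely many types of cell, so one $K$ allows all layouts to be made with *at most two wires in any cell*. Fix one layout for each type.

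For a set $F'$ of cells of $N'$, let $F$ be the set of cells of $N$ whose blocks contain at least eight cells of $F'$. A terminal is *touched* if its block meets $F'$.

**Lemma 1.**

(a) *Let $w$ be a solution of $N$ that vanishes at $F$ and is zero on touched terminals. Then $N'$ has a solution that vanishes at $F'$ and has the same terminal labels.*

(b) *From $F'$ and a labelling $w'$ satisfying every cell outside $F'$, one can compute in linear time a labelling $w$ satisfying every cell outside $F$. It agrees with $w'$ on untouched terminals, and it is zero if $w'$ is zero.*

(c) *Apply (b) to two labellings, using sets $F_1',F_2'\subset F'$ respectively. If the labellings agree on all inner edges with both ends outside $F'$, then the results agree on all inner edges with both ends outside $F$.*

*Proof.* Call a party *honest* if none of its wires meets $F'$. A cell outside $F$ has at most 14 dishonest parties, and so at least 17 honest ones.

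(a) For $v\notin F$ choose a polynomial $A_v$ of degree at most 14 that vanishes at the dishonest indices and has $A_v(0)=1$. For $v\in F$ take $A_v=1$. Put

$$m_e(i,j)=w_eA_v(i)A_{v'}(j),\qquad a_{e,i}=w_eA_v(i).$$

All equations hold, so these values extend to a solution of $N'$. The block of a cell in $F$ is entirely zero. In any other block, all variables of a dishonest party are zero, and hence so are its running sums. If the block meets $F'$, its terminal is zero, and so are all the clerk's wires. Thus every wire that meets $F'$ is zero.

(b) The variables of an honest party are constant along their wires and satisfy its equations. For $v\notin F$ choose 16 honest parties, and let $\lambda_i$ be the Lagrange weights for evaluation at $0$ from their indices. The vector

$$w^v_e=\sum_i\lambda_ia_{e,i},\qquad e\in E(v),$$

belongs to $C_v$ by linearity.

Suppose that $e=vv'$ has both ends outside $F$. Interpolate the 16 chosen rows by a polynomial $M_e$ of degree at most 15 in each variable. Every honest column agrees with $M_e$ at 16 points, and hence everywhere. The same then follows for every honest row. Therefore $w_e^v=M_e(0,0)=w_e^{v'}$.

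We may thus define $w_e=w_e^v$ using any end $v\notin F$, and $w_e=0$ if there is no such end. At an untouched terminal the clerk's equations hold, so the terminal label is preserved.

(c) The two polynomials $M_e$ agree at $(i,j)$ whenever both parties are honest for $F'$. These pairs include a $17\times17$ grid, so the polynomials are equal. □

### 3.2 Iterating the refinement

Let $N_0,N_1,\dots,N_k$ be successive refinements. For a set $F$ of cells of $N_k$, put $F^{(k)}=F$. Let $F^{(j-1)}$ consist of the cells whose blocks contain at least eight cells of $F^{(j)}$.

Call $F$ *harmless* if $F^{(0)}$ is empty. Say that $F$ *touches* a terminal if, for some $j\ge1$, the block of that terminal in $N_j$ meets $F^{(j)}$. For harmless $F$, repeated use of Lemma 1 gives three properties.

- **Lifting.** A solution of $N_0$ that is zero on touched terminals gives a solution of $N_k$ that has the same terminal labels and vanishes at $F$.
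- **Decoding.** A labelling of $N_k$ that satisfies every cell outside $F$ gives, in linear time, a solution of $N_0$ with the same labels on untouched terminals.
- **Stability.** Suppose that two labellings agree on the inner edges with both ends outside $F$, and are decoded using subsets of $F$. The results agree on all inner edges of $N_0$.

From now on put $\rho=10^{-4}$ and $p=\rho/K^4$. A random set of cells is *sparse* if its law is a mixture of laws under which cells belong to it independently, each with probability at most $p$. A *large square* is the set of all descendants in $N_k$ of one cell of $N_1$.

**Lemma 2.** *Let $N_0$ have $|N_0|$ cells and $m$ terminals. Suppose that $F$ is contained in the union of at most seven sparse sets, with any joint distribution.*

(a) *$F$ is harmless except with probability $7|N_0|\rho^{2^k}$. This remains true if some of the seven sets are large squares, however chosen.*

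(b) *A given terminal is touched with probability at most $14\rho$. At most $0.003m$ terminals are touched, except with probability $7e^{-2\rho^2m}$.*

*Proof.* For each of the sets $G_i$, define $G_i^{[j]}$ in the same way as $F^{(j)}$, but with two in place of eight. By induction and the pigeonhole principle, $F^{(j)}\subset\bigcup_iG_i^{[j]}$.

Consider one sparse set, and condition on its mixture component. Distinct cells of $N_{k-l}$ belong to $G_i^{[k-l]}$ independently. Their probabilities are at most $p_l$, where $p_0=p$ and $p_{l+1}=K^4p_l^2$. Hence $p_l=\rho^{2^l}/K^4$. For a large square, $G_i^{[1]}$ is one cell and $G_i^{[0]}$ is empty. This proves (a).

The block of a given terminal meets $G_i^{[j]}$ for some $j$ with probability at most $\sum_lK^2p_l\le2\rho$. These events are independent for distinct terminals. By Hoeffding's inequality, more than $3\rho m$ of them occur with probability at most $e^{-2\rho^2m}$. Summing over $i$ gives (b). □

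## 4 From Networks to Priors

Write each element of $\mathbf F$ as five bits. The *syndrome* of $w$ at $v$ is the coset $s_v(w)=w_v+C_v$. It is specified by at most 20 parities of at most 20 bits.

Fix $\delta\in\{1/100,1/2\}$. We shall construct a prior in which the image $X$ determines a labelling $w=w(X)$. The labels will be independent, uniform on $\mathbf F$ at inner edges, and Bernoulli$(\delta)$ in $\mathbf F_2\subset\mathbf F$ at terminals. Thus the prior does not enforce the equations of the network. They become effective only when the data reveal the syndromes.

We say that the prior *realises* the network if, given $w$, the data split into independent pieces $Y_v$ whose laws $Q_v(\cdot\mid w_v)$ have two properties. First,

$$Q_v(\cdot\mid w_v)=(1-p)\,Q_v^0(\cdot\mid s_v(w))+p\,Q_v^1(\cdot\mid w_v)\tag{1}$$

for some probability kernels $Q_v^0,Q_v^1$. Second, some estimator $\hat s_v(Y_v)$ satisfies

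$$P\big(\hat s_v\ne s_v(w)\mid w\big)\le p\qquad\text{for every }w.\tag{2}$$

The *leak set* consists of the cells that use the second component in (1). It contains each cell independently with probability $p$, independently of $w$. By (2), the *error set*

$$D(X,Y)=\{v:\hat s_v(Y_v)\ne s_v(w(X))\}$$

is also sparse. For any two images $x,x'$,

$$w(x')-w(x)\ \text{ satisfies every cell outside }\ D(x,y)\cup D(x',y).\tag{3}$$

### 4.1 Arbitrary noise: the sharing method

Choose an odd $t$ with $20\theta^t\le p$ and $20e^{-t\theta^2/8}\le p$.

Represent each bit of $w$ by $t$ *share* pixels, uniform subject to having that bit as their sum modulo 2. For each syndrome parity introduce $t$ *report* pixels. Given the shares, these independently equal the parity with probability $3/4$.

Allot each edge to one of its cells. Place the shares and reports of each cell in a square of fixed size, and fill unused positions with independent fair bits.

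Each report contributes one product of spins to the log-density, with coefficient $\frac12\log3$. Each terminal contributes the product of its shares, with coefficient $\frac12\log((1-\delta)/\delta)$. The interactions therefore have bounded size and range.

With probability at least $1-20\theta^t$, the noise replaces at least one share of every bit allotted to $v$ by a fresh bit. On this event, which is independent of $w$, the observed shares are independent fair bits. The law of the observed reports depends only on $s_v(w)$. This gives (1).

An observed report is correct with probability $1/2+\theta/4$. Majority voting and Hoeffding's inequality give (2).

### 4.2 Heavy noise: the circuit method

We now obtain an Ising prior when $\theta$ is small. Each cell is represented by a square. Each bit of $w$ is one pixel on the corresponding side of the square, common to both cells for an inner edge.

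**A noisy circuit.** For each type of cell, fix a circuit of splitters and XOR gates that computes the syndrome from these boundary bits. It can be taken planar, since a crossing of $a$ and $b$ can be replaced by gates computing $s=a+b$, $s+a$ and $s+b$.

Introduce a spin for each splitter and output, and three spins for each gate. Give each wire the weight $e^{J\sigma\sigma'}$ and each gate the weight $e^{J\sigma_1\sigma_2\sigma_3}$.

Up to a constant, the product of these weights is the law of an evaluation of the circuit with independent errors. In particular, its sum over the internal spins does not depend on the inputs. By linearity, the outputs equal the syndrome plus an error vector whose law does not depend on the inputs. Fix $J$ so large that no error occurs with probability at least $1-p/2$.

**Pair interactions.** We remove the triple products by a decoration transformation, as in [13]. Put $S=\sigma_1+\sigma_2+\sigma_3$. Expanding a symmetric function of three spins gives

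$$\log\sum_{\tau=\pm1}e^{\alpha\tau(S-1)}=b_0+b_1S+b_2\sum_{i<j}\sigma_i\sigma_j+b_3\sigma_1\sigma_2\sigma_3,$$

where $b_3=(4\log\cosh2\alpha-\log\cosh4\alpha)/8$. This coefficient is zero at $\alpha=0$ and tends to infinity with $\alpha$. Choose $\alpha$ with $b_3=J$, and cancel the $b_1$ and $b_2$ terms by fields and pair couplings.

Each gate becomes a triangle with an additional spin at its centre. The resulting graph is planar and has maximum degree four.

**Placement on the lattice.** Such a graph can be drawn on the grid, preserving its embedding, with edges as internally disjoint paths [22]. Choose drawings in squares of one common size, with the inputs in standard boundary positions and the outputs well separated. Magnify them by an integer $b\ge2$.

Replace a coupling $J_e$ by couplings $J_i$ along its path with $\prod_i\tanh J_i=\tanh J_e$. Summing out the new spins recovers the original weight up to a constant. Call the pixels of this drawing the *core*. There are $O(b)$ of them.

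Beside each output lies an empty square of $(b-1)^2$ pixels. Attach to the output a path, its *tail*, running through this square. Choose equal couplings along the tail, so large that the whole tail copies the output with probability at least $1-p/80$. Give unused bonds coupling zero, and give each terminal the field required for bias $\delta$. The sum over the interior of each cell is still constant, so $w$ has the required law.

**Verification.** A majority vote over the data on a constant tail fails with probability at most $e^{-b^2\theta^2/8}$. Take $b=\lceil A/\theta\rceil$, with an absolute constant $A$ that makes this at most $p/80$. There are at most 20 tails, so (2) follows.

The core has $\ell=O(1/\theta)$ pixels. Whatever their values, the law of their data has $\chi^2$-divergence

$$(1+\theta^2)^\ell-1=O(\theta)$$

from the uniform law. The law of the tails depends only on the syndrome. Hence $Q_v(\cdot\mid w_v)$ is within total variation $O(\sqrt\theta)$ of a law depending only on $s_v(w)$.

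At most $2^{20}$ inputs have a given syndrome. The pointwise minimum of their laws $Q_v$ therefore has mass $1-O(\sqrt\theta)$. For $\theta$ below an absolute constant this is at least $1-p$, which gives (1).

**Lemma 3.** *There is $c_0>1/2$ with the following property. For each $c\in(1/2,1)$ there is $R=R(c)$ such that every network is realised by an $R$-simple prior, using a bounded number of pixels per cell. For $c\le c_0$ it can be an Ising prior.*

*Proof.* Only simplicity remains to be checked. Property 1 holds because there are finitely many types of cell. In both constructions the density is a product of one factor for each bit of $w$ and one factor for each cell. The factor of a cell sums to a constant over its private pixels, that is, its reports or its interior.

We can therefore draw the pixels representing the different bits of $w$ independently, and then fill in the cells independently. This is property 3. Pixels sufficiently far apart use disjoint sets of random variables, which gives property 2. □

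## 5 Hardness of Posterior Simulation

For a binary matrix $H$, let $\mu_{H,k}$ be the prior realising the $k$th refinement of $N(H)$. Let $e$ be its vector of terminal labels. The next lemma says that, apart from the touched coordinates, the data reveal nothing about $e$ beyond $He$.

**Lemma 4.** *Condition on a harmless leak set $F$. The conditional law of $(s(w),Y)$ given $e$ depends only on $He$ and on the coordinates of $e$ touched by $F$.*

*Proof.* Suppose that $He=He^*$ and that $e,e^*$ agree on the touched terminals. By Example 1 and lifting, $N_k$ has a solution $u$ with terminal vector $e^*-e$ that vanishes at $F$.

Inner labels are uniform, so the map $w\mapsto w+u$ carries the law of $w$ given $e$ to its law given $e^*$. It preserves every syndrome, and it preserves $w_v$ for $v\in F$. By (1) it also preserves the conditional law of $Y$. □

**Theorem 1.** *Fix $c\in(1/2,1)$ and let $R=R(c)$. Suppose that a posterior sampler runs in time $t(n)$, with $t$ non-decreasing, and has error at most $1-\eta$ for every $R$-simple prior on $n$ pixels. Then the decoding problem of size $r$ can be solved with probability at least $\eta-r^{-\omega(1)}$ in time*

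$$t\big(r^2(\log r)^{O(1)}\big)+r^{O(1)}.$$

*If $c\le c_0$, the sampler need only work for $R$-simple Ising priors.*

*Proof.* Put $m=4r$, $k=\lceil2\log_2\log_2m\rceil$ and $\delta=1/100$. For an $r\times m$ matrix $H$, the prior $\mu_{H,k}$ has $O(rmK^{2k})=r^2(\log r)^{O(1)}$ pixels. Call a probability *negligible* if it is $r^{-\omega(1)}$. The exceptional probabilities in Lemma 2(a) and in the count in Lemma 2(b) are negligible.

Given $H_0$ and $H_0e_0$, the reduction is as follows.

1. Draw a leak set $F$. Give up unless it is harmless and touches at most $m/2$ terminals. These notions depend only on the dimensions of the array, so $H$ is not needed yet.
2. Put the columns of $H_0$ at the first $2r$ untouched terminals. Fill the other columns of $H$ uniformly, and draw Bernoulli$(\delta)$ bits for those positions. Together with the unknown $e_0$, these bits form a vector $e$. We know $He$ and every touched coordinate of $e$.
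3. By Gaussian elimination, find a binary vector $e^*$ with $He^*=He$ that agrees with $e$ on the touched terminals. Draw a labelling $w^*$ with terminal vector $e^*$ and uniform inner labels. Draw $Y$ from (1), using $w^*$ and $F$.
4. Run the sampler on $\mu_{H,k}$ and $Y$, obtaining $X'$.
5. Let $D_1$ be the set where $\hat s(Y)$ differs from $s(w^*)$, and let $D_2=D(X',Y)$. Give up unless $D_1\cup D_2$ is harmless. Decode $w(X')-w^*$ using this set, obtaining a terminal vector $u\in\mathbf F^m$ with $Hu=0$.
6. Fix an $\mathbf F_2$-linear map $\lambda:\mathbf F\to\mathbf F_2$ with $\lambda(1)=1$. Put $\hat e=e^*+\lambda(u)$, and return the coordinates corresponding to $H_0$.

Compare this with the *ideal experiment*, in which $H$ is uniform and the image and data are drawn from the model. In step 2, given $F$, the matrix $H$ is uniform and $e$ is an independent Bernoulli vector. By Lemma 4, the law of $(H,e,s(w^*),Y)$ differs from the ideal law of $(H,e,s(w),Y)$ only by the negligible probability of giving up in step 1.

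Suppose first that $X'$ is an exact posterior draw. In the ideal experiment $(H,X',Y)$ then has the same law as $(H,X,Y)$. Thus both $D_1$ and $D_2$ are sparse, and the terminal vector $e'$ of $X'$ has independent Bernoulli$(\delta)$ entries.

Except with negligible probability, $D_1\cup D_2$ is harmless and touches at most $0.003m$ terminals, and both $e$ and $e'$ have weight at most $0.012m$. Step 5 is then valid by (3). Since $H$ is binary, $H\hat e=He$. Also $\hat e$ agrees with $e'$ on the terminals not touched by $D_1\cup D_2$. It follows that $\hat e-e$ lies in the kernel of $H$ and has weight at most $0.03m$.

Let $h_2$ be the binary entropy function. The probability that a uniform $H$ has a non-zero kernel vector of such weight is at most

$$2^{mh_2(0.03)-r}\le2^{-0.05m}.$$

Hence $\hat e=e$ except with negligible probability.

Finally, the output of the given sampler can be coupled to agree with an exact posterior draw with probability at least $\eta$ in the ideal experiment. This proves the stated success probability. All steps other than step 4 take polynomial time. □

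In particular, if no polynomial-time algorithm solves the decoding problem with constant probability, then these priors have no perfect posterior sampler with polynomial expected running time. If decoding with constant probability needs time $2^{\Omega(r)}$, then posterior simulation with error at most $1/2$ needs time $\exp(\sqrt n/(\log n)^{O(1)})$. For comparison, the transfer matrix method along the longer side of $V$ gives exact draws in time $\exp(O(\sqrt n))$.

## 6 Examples and extensions

Nothing in this section uses a complexity assumption.

**Example 2: a single hidden bit.** Take $H=(1\ \ 1)$ and $\delta=1/2$. The network $N_0$ has two cells. In a solution, the two terminals and the one inner edge have the same label. Let $\xi(x)$ be the first terminal label of an image $x$. It is a parity of boundedly many pixels, and a single pixel in the Ising construction.

Suppose that the leak set is harmless and touches neither terminal. By Lemma 4, flipping both terminals leaves the law of the data unchanged. Given such a leak set and the data, $\xi$ is therefore a fair bit. Lemma 2 gives, for large $k$,

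$$E\,\big|\pi_Y(\xi=1)-\tfrac12\big|\le0.002.\tag{4}$$

### 6.1 Coupling from the past with local updates

Although the posterior is undecided about $\xi$, local updates cannot move between the two possibilities in any reasonable time.

**Theorem 2.** *For each $c\in(1/2,1)$ there is $a>0$ such that the priors of Example 2, on $n$ pixels, have the following property for all large $k$. Consider any Markov chain, which may depend on $y$, whose transitions preserve $\pi_y$ and change only pixels in a set of diameter at most $a\sqrt n$. With probability at least $0.98$ over the data, its worst-case total variation distance from $\pi_Y$ after $T=\lfloor\exp(n^a)\rfloor$ steps exceeds $1/4$.*

*Proof.* Given $Y$, run the chain in equilibrium. Each pair $(X_t,Y)$ has the law of the model, so each set $D_t=D(X_t,Y)$ is sparse.

A large square has side of order $\sqrt n$ pixels. For small $a$, every edge whose label changes between times $t$ and $t+1$ therefore has an end in a union $U_t$ of at most four large squares. By Lemma 2(a), all the sets

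$$D_0\cup D_t\cup D_{t+1}\cup U_t,\qquad 0\le t<T,$$

are harmless except with probability $14T\rho^{2^k}$. Since $n$ is of order $K^{2k}$, this tends to zero for small $a$.

On this event, decode $w(X_t)-w(X_0)$ using $D_0\cup D_t$, and let $u_t$ be the resulting label of the inner edge. We have $u_0=0$, and stability gives $u_{t+1}=u_t$. Thus $u_T=0$. Unless $D_0\cup D_T$ touches the first terminal, it follows that $\xi(X_T)=\xi(X_0)$. For large $k$,

$$P\big(\xi(X_T)\ne\xi(X_0)\big)\le0.002.\tag{5}$$

If the distance in the theorem is at most $1/4$ for data $y$, then

$$P\big(\xi(X_T)\ne\xi(X_0)\mid Y=y\big)+\big|\pi_y(\xi=1)-\tfrac12\big|\ge\tfrac14.$$

By (4), (5) and Markov's inequality, such data have probability at most $0.016$. □

The probability of non-coalescence bounds the worst-case distance from equilibrium. Hence, for the data in the theorem, every coupling of such a chain fails to coalesce in $T$ steps with probability greater than $1/4$. This includes the Gibbs sampler and the single-component slice sampler of [17], whatever stochastic recursive sequence is used.

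### 6.2 Long-range order on the infinite lattice

The definition of an $R$-simple prior also makes sense on $\mathbf Z^2$. By property 2, such a prior is the only Gibbs measure for its interaction.

**Theorem 3.** *For each $c\in(1/2,1)$ there are an $R(c)$-simple prior on $\mathbf Z^2$ and a binary function $\xi$ of finitely many pixels such that*

$$E\,\big|P(\xi=1\mid Y)-\tfrac12\big|\le0.002,$$

*although, for every finite $\Lambda$, the value of $\xi$ can be predicted from $Y$ and $(X_j)_{j\notin\Lambda}$ with error probability at most $0.002$. For $c\le c_0$ the prior can be an Ising prior and $\xi$ a single pixel.*

*Proof.* In Example 2, the top left cell of $N_j$ has the same type for every $j\ge1$. Let $B_k$ be the large square in the top left corner of $N_k$. The networks $B_k$ are then nested, and their union is a network on a quadrant with one terminal $\xi$. Realise it with $\delta=1/2$, and make all other pixels independent fair bits.

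Suppose that a set $F\subset B_k$ does not touch the first terminal of $N_k$. Then $F^{(1)}$ is empty, so $F$ is harmless and touches neither terminal.

Now let $F$ be the leak set in the quadrant. By Lemma 2 and Fatou's lemma, with probability at least $1-14\rho$ the set $F\cap B_k$ leaves the first terminal untouched for infinitely many $k$. For these $k$, lift the solution with both terminals equal to $1$. By compactness, the quadrant has a solution with terminal label $1$ that vanishes at $F$. Choose the lexicographically first one.

Adding this solution to $w$ preserves the law of $w$, flips $\xi$, and leaves the conditional law of $Y$ unchanged. On this event $P(\xi=1\mid F,Y)=1/2$, which proves the first assertion.

For the second, let $X'$ be a conditionally independent copy of $X$, given $Y$ and the pixels outside $\Lambda$. For large $k$ the labelling $w(X')-w(X)$ vanishes at every cell outside $B_k$. Regard it as a labelling of $N_k$, with second terminal zero.

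By (3), it satisfies all cells outside the union of two sparse subsets of $B_k$. With probability at least $1-14\rho$, this union does not touch the first terminal. Decoding then shows that the first terminal label is also zero. Thus $\xi(X')$ is a predictor with the required accuracy. □

### 6.3 Light noise

The next result shows that the Ising part of Theorem 1 cannot hold at every noise level, unless decoding is easy.

**Theorem 4.** *If $1-2^{-24}\le c<1$, there is a posterior sampler for all Ising priors that uses $n^{O(1)}$ arithmetic operations and has error at most $1/n$. No bound on the couplings or fields is needed.*

*Proof.* Sample the pixels in a fixed order. Let $v$ be the next pixel and $S$ the set already sampled. By sequential coupling, it suffices to approximate $P(X_v=1\mid Y,X_S)$ with mean absolute error at most $n^{-2}$ under the model. Condition on $X_S$ throughout.

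Put $L=\lceil2\log_2n\rceil+5$. Let $\Lambda$ consist of the unsampled pixels within distance $L$ of $v$, and let $\partial$ consist of their unsampled neighbours outside $\Lambda$. Then $|\partial|\le8L+4$.

Define a surrogate model $\tilde P$ as follows. Draw $X_\partial$ uniformly, draw $X_\Lambda$ from the conditional prior, and add noise to obtain $Y_\Lambda$. We use the approximation $\tilde P(X_v=1\mid Y_\Lambda)$. Enumerating boundary values and using transfer matrices computes it in $2^{O(L)}$ operations.

Given $Y$, draw $X'$ from the surrogate posterior, independently of $X$. Given their boundary values, both follow the same nearest-neighbour specification on $\Lambda$. As in [6], exchanging them on the disagreement component of $v$ preserves their joint law whenever that component is not adjacent to $\partial$. The mean error is therefore at most the probability that they disagree along a self-avoiding path of $L$ pixels in $\Lambda$ starting at $v$.

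On such a path, one of $X,X'$ differs from $Y$ in at least $L/2$ places. For a fixed path and for $X$, this has probability at most $2^L(1-c)^{L/2}\le2^{-11L}$. The same bound holds for $X'$ when the data come from $\tilde P$. The true law of $Y_\Lambda$ is at most $2^{|\partial|}$ times its surrogate law. Summing over paths bounds the mean error by

$$4^L\,(1+2^{8L+4})\,2^{-11L}\le2^{5-L}\le n^{-2}.\qquad\square$$

## 7 Conclusion and discussion

Bounded local interactions, planarity, finite dependence of the prior, observation of every pixel and correct specification do not together make posterior simulation easy. For local Markov chains this is unconditional. For arbitrary algorithms it rests on the hardness of decoding random linear codes. Under that assumption, an efficient perfect sampler for image restoration must use some further property of the model, such as the monotonicity exploited in [17] or a sufficiently low noise level.

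Our priors are designed for the purpose, and their parameters vary from place to place. We prove nothing about hardness for translation-invariant or attractive priors. The constants are also poor, so a wide interval of noise levels separates the Ising case of Theorem 1 from Theorem 4. It would be interesting to know whether a single threshold divides the two regimes, and whether Theorem 3 has a translation-invariant version in the plane.
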